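Claude

*Autonomous unpublished manuscript*

Research Article

# Polynomial Growth and Optimal Approximation of the Common Fixed Points of Noncommutative Nonexpansive Semigroups

We study how the algebraic structure of a nonexpansive semigroup governs the cost of approximating its common fixed points. For every finitely generated cancellative monoid of polynomial growth, we construct a randomized averaging scheme that reaches expected residual $O(D/N)$ with $N$ evaluations of the generators, where $D$ is the initial distance to the common fixed point set. It works in Hilbert spaces, Hadamard spaces, and Banach spaces with a modulus of convexity of power type. In Hilbert space this order is optimal whenever the monoid is infinite. For finitely generated submonoids of $K\rtimes\mathbb N$, with $K$ a finitely generated nilpotent group, polynomial growth is also necessary: without it, no randomized method beats the order $(N\log N)^{-1/2}$ uniformly in the dimension, even if the monoid is amenable. We apply the scheme to hierarchical variational inequalities.

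## 1. Introduction

Let $X$ be a nonempty closed convex set in a real Hilbert space $H$, with distance $d$. Let $\Sigma$ be a monoid (a semigroup with identity) with a fixed finite generating set $\mathcal A$, and let $\Sigma(n)$ be the set of products of at most $n$ generators. The monoid is *cancellative* if each of $gh=gh'$ and $hg=h'g$ implies $h=h'$. It has *polynomial growth* if $\#\Sigma(n)$ is bounded by a polynomial in $n$.

A *nonexpansive action* assigns to each $g\in\Sigma$ a 1-Lipschitz self-mapping $x\mapsto gx$ of $X$, with $1x=x$ and $(gh)x=g(hx)$. We write $F$ for its set of common fixed points and put

$$\operatorname{res}(x)=\max_{a\in\mathcal A}d(x,ax),\qquad \omega_n(x)=\max_{g\in\Sigma(n)}d(x,gx).\tag{1}$$

If $F\neq\emptyset$, then $\omega_n(x)\le 2\operatorname{dist}(x,F)$. An *evaluation* is the computation of $ax$ for one $a\in\mathcal A$ and one $x\in X$.

The set $F$ often serves as a constraint. Let $\operatorname{VI}(F,\Psi)$ be the set of $p\in F$ with $\langle\Psi p,y-p\rangle\ge0$ for all $y\in F$. For a monotone $\Psi_1$ and a strongly monotone $\Psi_2$, the hierarchical problem asks for

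$$x^*\in\operatorname{VI}(\Omega,\Psi_2),\qquad \Omega=\operatorname{VI}(F,\Psi_1).\tag{2}$$

Zhu [1] treated a problem of this form for a one-parameter semigroup by an implicit double net. The semigroup enters that argument through the lemma of Shimizu and Takahashi [2] that long ergodic means are almost fixed. This principle goes back to Baillon [3], and its usual algebraic setting is amenability [4–6].

Rates are a different matter. For one mapping, the Cesàro means have residual $O(N^{-1/2})$ (see [7]), while Halpern's iteration achieves $O(1/N)$ [8, 9], which is optimal [10]. For several mappings with a common fixed point, relaxation gives $O(N^{-1/2})$. Halpern's iteration for the average of the generators gives only the same bound, since a square root is lost in passing to the individual residuals. Faster rates are usually derived from error bounds; see [11] for a recent example.

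We ask which algebraic structure permits the rate $1/N$ with no regularity assumption on the mappings. Our results are as follows.

1. If $\Sigma$ is cancellative and has polynomial growth, there is a random nonexpansive mapping $\mathcal R_N$, computed with at most $N$ evaluations, such that
$$\mathbb E\operatorname{res}(\mathcal R_Nx)\le C\,\omega_N(x)/N.\tag{3}$$
This also holds in Hadamard spaces and in spaces such as $L^p$, $1<p<\infty$ (Theorem 10). For infinite $\Sigma$ the order is optimal in Hilbert space (Theorem 13).
2. Neither hypothesis can be dropped, and amenability cannot replace polynomial growth. For infinite finitely generated submonoids of $K\rtimes\mathbb N$, with $K$ a finitely generated nilpotent group, the optimal exponent in Hilbert space is $1$ if the growth is polynomial and $1/2$ otherwise (Theorem 13).
3. A finitely generated linear or elementary amenable group is virtually nilpotent exactly when all its finitely generated submonoids admit the rate $1/N$ (Corollary 14).

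For example, (3) applies to nonexpansive $U,V,W$ such that $VU=UVW$ and $W$ commutes with $U$ and $V$. They define an action of the unitriangular $3\times3$ matrices over $\mathbb N=\{0,1,\dots\}$.

For isometric group actions, almost fixed points can be obtained by averaging over controlled Følner sets, as in de Cornulier, Tessera, and Valette [12]. Nonexpansive mappings do not preserve means, but they nearly do so far along an orbit, an idea of Baillon [3] and Bruck [13]. The difficulty without commutativity is that moving along an orbit conjugates the generators, and so can destroy a small residual. We measure group elements in a rescaled metric, of the kind used for Gromov's almost flat manifolds [14], in which the necessary conjugations are almost isometries. We then average at geometrically decreasing scales, with summable losses.

## 2. Preliminaries

A Hadamard space is a complete CAT(0) space. A Banach space has a modulus of convexity of power type if, for some integer $q\ge2$ and some $c>0$,

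$$\left\|\tfrac12(u+u')\right\|^q+c\|u-u'\|^q\le\max(\|u\|,\|u'\|)^q\quad\text{for all }u,u'.\tag{4}$$

We call $X$ *admissible* if it is a Hadamard space or a nonempty closed convex subset of such a Banach space. Convex combinations of two points are taken along segments, and the distance is jointly convex along segments.

A *family* is a map $\xi$ from a nonempty finite set $P$ to $X$. In the Banach case its barycenter $\operatorname{bar}\xi$ is its arithmetic mean. In the Hadamard case it is the minimizer of $y\mapsto(\#P)^{-1}\sum_td(y,\xi(t))^2$, and $V(\xi)$ denotes the minimum. The *running mean* of $y_1,\dots,y_M$ is $m_M$, where $m_1=y_1$ and $m_i=(1-1/i)m_{i-1}+(1/i)y_i$.

The following known results will be used.

**Lemma 1** (see [15, 16]). *Let $X$ be admissible, let $\xi,\xi':P\to X$ be families, and let $\xi$ have diameter at most $\Delta$.*

*(a) $d(\operatorname{bar}\xi,\operatorname{bar}\xi')\le(\#P)^{-1}\sum_td(\xi(t),\xi'(t))$.*

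*(b) The running mean of $M$ independent uniform samples of $\xi$ has expected distance at most $CM^{-\alpha}\Delta$ from $\operatorname{bar}\xi$. In the Hadamard case $C=1$ and $\alpha=1/2$. Otherwise $C,\alpha>0$ depend only on the Banach space, which has nontrivial type.*

*(c) In the Hadamard case, $d(y,\operatorname{bar}\xi)^2\le(\#P)^{-1}\sum_td(y,\xi(t))^2-V(\xi)$ for all $y\in X$.*

**Lemma 2** (see [17–19]). *A finitely generated cancellative monoid of polynomial growth embeds in a virtually nilpotent group $G$ that it generates. For such a group there are a connected, simply connected nilpotent Lie group $\mathcal N$, a finite group $\Phi$ of automorphisms of $\mathcal N$, and a homomorphism $\pi:G\to\mathcal G=\mathcal N\rtimes\Phi$ with finite kernel whose image is discrete, cocompact, and projects onto $\Phi$.*

We write $\Gamma=\Gamma_1\supset\Gamma_2\supset\cdots$ for the lower central series of a group, and likewise for a Lie algebra.

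**Lemma 3** (see [20, 21]). *(a) Let $\Gamma$ be finitely generated with $\Gamma_{s+1}=1$. Then $\Gamma_s$ is central and is generated by the commutators $c=[a_1,\dots,a_s]$ of generators, and $c^{m^s}=[a_1^m,\dots,a_s^m]$. An element of $\Gamma_s$ of word length at most $L\ge1$ in $\Gamma$ equals $\prod_cc^{h_c}$ with $|h_c|\le CL^s$.*

*(b) Let $\mathcal N$ be as in Lemma 2, with Lie algebra $\mathfrak n$, and write $\mathfrak n_k=\mathfrak v_k\oplus\mathfrak n_{k+1}$. With respect to a compact neighborhood of the identity, $\exp Y$ has word length at most $C(1+\max_k|Y_k|^{1/k})$, where $Y_k$ is the component of $Y$ in $\mathfrak v_k$.*

*(c) The word balls $W(n)$ of a finitely generated virtually nilpotent group satisfy $\#W(2n)\le C\,\#W(n)$. Such groups, and all polycyclic groups, are residually finite.*

## 3. Main Results

*Problem 1.* Let $\Sigma$ be cancellative, of polynomial growth, and act nonexpansively on an admissible space $X$. Given $x\in X$ and $N\ge1$, find a point with residual $O(\omega_N(x)/N)$ using at most $N$ evaluations.

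We keep these assumptions through Corollary 11 and use the notation of Lemma 2. Fix a nilpotent normal subgroup $G_0$ of finite index in $G$ with $\pi(G_0)\subset\mathcal N$, and fix $s\ge1$ with $\mathcal N_{s+1}=1$. Choose a compact symmetric generating neighborhood $\mathcal K$ of the identity in $\mathcal G$ such that

$$\Phi\mathcal K\Phi=\mathcal K,\qquad\pi(\mathcal A)\subset\mathcal K,\qquad\mathcal G=\pi(G)(\mathcal K\cap\mathcal N)=(\mathcal K\cap\mathcal N)\pi(G).\tag{5}$$

Let $|\cdot|$ be the corresponding word length. Functions on $\mathcal G$ are applied to elements of $G$ through $\pi$. By the Švarc–Milnor lemma, the word length of $g$ in $G$ is at most $C(1+|g|)$. Constants $C,c$ may change from line to line. They depend only on $(\Sigma,\mathcal A)$ and, where Lemmas 1(b) and 4 are involved, on the ambient Banach space if there is one.

We first show that most members of a long chain of nonexpansive mappings almost preserve a given barycenter. Call $U$ a *right factor* of $T$ if $T=U'U$, where $U$ and $U'$ are nonexpansive self-mappings of $X$.

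**Lemma 4.** *There is a function $\kappa(M)=C\exp(-c\sqrt{\log M})$ with the following property. Let $\xi_1$ be a family of diameter at most $\Delta$, let $U_1,\dots,U_M$ be nonexpansive self-mappings of $X$, and put $\xi_{k+1}=U_k\xi_k$ and*

$$e_k=\sup\{d(U\operatorname{bar}\xi_k,\operatorname{bar}U\xi_k):U\text{ is a right factor of }U_k\}.\tag{6}$$

*Then $M^{-1}\sum_{k=1}^Me_k\le\kappa(M)\Delta$.*

*Proof.* In the Hadamard case, Lemma 1(c) gives

$$d(U\operatorname{bar}\xi,\operatorname{bar}U\xi)^2\le V(\xi)-V(U\xi)$$

for every nonexpansive $U$. In particular, nonexpansive mappings do not increase $V$. Hence $e_k^2\le V(\xi_k)-V(\xi_{k+1})$, and the average of the $e_k$ is at most $\Delta/\sqrt M$.

In the Banach case we use Bruck's two-point inequality and his reduction to small families [13]. Let $\theta_l(M)$ be the best constant for families of $2^l$ points. For $m=(p+p')/2$, inequality (4) applied to $Um-Up$ and $Up'-Um$ gives

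$$\left\|Um-\tfrac12(Up+Up')\right\|^q\le C\left(\|p-p'\|^q-\|Up-Up'\|^q\right).$$

Telescoping yields $\theta_1(n)\le Cn^{-1/q}$. We claim that

$$\theta_{l+1}(nM)\le2\theta_l(M)+\theta_1(n).\tag{7}$$

Divide the mappings into $M$ consecutive blocks of length $n$, and split the family into halves. For one block, let $p,p'$ be the means of the halves at its start, and let $e',e''$ be their errors (6) for the composition of the whole block.

Let $U_k$ belong to this block, let $W$ be the composition of its predecessors in the block, and let $U$ be a right factor of $U_k$. Both $W$ and $UW$ are right factors of the block. Thus $\operatorname{bar}\xi_k$ is within $(e'+e'')/2$ of $(Wp+Wp')/2$, and $\operatorname{bar}U\xi_k$ is within the same distance of $(UWp+UWp')/2$. So $e_k$ exceeds the error of the pair $(Wp,Wp')$ by at most $e'+e''$. Averaging proves (7).

It follows that $\theta_l(n^l)\le C2^ln^{-1/q}$. For general $M$, cut the chain into pieces of length $n^l$ and use $e_k\le2\Delta$ on the remainder. For a general family, sample $2^l$ indices independently, and let $\tilde e_k$ be the errors of the sampled family. Lemma 1(b), applied to $\xi_k$ and to each $U\xi_k$, gives $e_k\le\mathbb E\tilde e_k+C2^{-\alpha l}\Delta$. Therefore

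$$\frac1M\sum_ke_k\le C\left(2^{-\alpha l}+2^ln^{-1/q}+n^l/M\right)\Delta.$$

Take $n=4^{ql}$, with $l\ge0$ the largest integer such that $4^{ql^2}\le\sqrt M$. □

We enlarge $\kappa$ so that $\kappa(M)\Delta$ also dominates the bound in Lemma 1(b). Next we construct the rescaled metric. Let $\mathcal N^\Phi$ be the subgroup of $\mathcal N$ fixed by $\Phi$.

**Lemma 5.** *There are constants $C$ and $r_*\ge1$ such that, for every $R\ge1$, some symmetric subadditive function $\ell:\mathcal G\to[0,\infty)$ has the following properties, where $B(r)=\{g\in G:\ell(g)\le r\}$.*

*(a) $\ell(g)\le C|g|$.*

*(b) $\ell(h^{-1}zh)\le e^{C\ell(h)/R}\ell(z)$ whenever $z\in\mathcal N$ or $h\in\mathcal N^\Phi$.*

*(c) If $1\le r\le5R$ and $\ell(g)\le r$, then $|g|\le CR(r/R)^{1/s}$.*

*(d) If $r_*\le r\le R$, there is a nonempty finite $P\subset B(2r)$ with $\#(zP\setminus P)\le C\ell(z)\,\#P/r$ for all $z\in G$.*

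*Proof.* Take a $\Phi$-invariant inner product on $\mathfrak n$, and let $\mathfrak v_k$ be the orthogonal complement of $\mathfrak n_{k+1}$ in $\mathfrak n_k$. Put $\varrho=C_0R$, with $C_0\ge1$ to be chosen, and

$$\|Y\|^2=\sum_k\varrho^{-2(k-1)}|Y_k|^2.$$

This norm is $\Phi$-invariant. Since $[\mathfrak v_i,\mathfrak v_j]\subset\mathfrak n_{i+j}$, we have, with $C$ independent of $\varrho$,

$$\|[Y,Z]\|\le C\varrho^{-1}\|Y\|\,\|Z\|.\tag{8}$$

For $n\in\mathcal N$ and $\phi\in\Phi$, let $\ell(n\phi)$ be the distance from $1$ to $n$ in the associated left invariant Riemannian metric. As $\Phi$ acts by isometries, $\ell$ is symmetric and subadditive. It is bounded on $\mathcal K$ uniformly in $\varrho\ge1$, which proves (a).

Integrating (8) along a shortest path gives $\|\operatorname{Ad}_n\|\le e^{C\ell(n)/\varrho}$. Conjugation by $n$ stretches paths by at most this factor. This proves (b), since elements of $\mathcal N^\Phi$ commute with $\Phi$.

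Along a path $n(\tau)=\exp Y(\tau)$ we have

$$\dot Y=\frac{\operatorname{ad}Y}{1-e^{-\operatorname{ad}Y}}\,(n^{-1}\dot n).$$

By (8), for large $C_0$ the operator on the right has norm at most $2$ whenever $\|Y\|\le11R$. Hence

$$\ell(n)\le\|\log n\|\ \text{ always},\qquad\|\log n\|\le2\ell(n)\ \text{ if }\ell(n)\le5R.\tag{9}$$

If $\ell(n)\le r\le5R$, then $Y=\log n$ satisfies $|Y_k|\le2r\varrho^{k-1}$. Now (c) follows from Lemma 3(b).

Haar measure on $\mathcal N$ is Lebesgue measure in exponential coordinates. By (9), for $r\le5R$ the measure of $\{\ell\le r\}$ lies between $\nu r^{\dim\mathcal N}$ and $\nu(2r)^{\dim\mathcal N}$, with $\nu$ independent of $r$. The group $\pi(G)$ has a fundamental domain inside $\mathcal K$, where $\ell\le C$. Counting its translates gives constants $r_*,C'\ge1$ such that $\#B(3r)\le C'\#B(r)$ for $r_*\le r\le R$.

Let $r'\in[r,3r]$ maximize $(2C')^{-r'/r}\#B(r')$. Comparison with the value at $r$ shows that $r'\le2r$. Put $P=B(r')$. If $\ell(z)\le r$, then

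$$\#(P\cup zP)\le\#B(r'+\ell(z))\le(2C')^{\ell(z)/r}\#P,$$

which gives (d). For $\ell(z)>r$, (d) is trivial. □

Inverses of the generators cannot be evaluated. The next lemma moves an entire ball of $G$ into $\Sigma$ at linear cost.

**Lemma 6.** *For every $L\ge1$ there is $w\in G$ such that $gwh\in\Sigma(CL)$ for all $g,h\in G$ with $|g|,|h|\le L$.*

*Proof.* It suffices to find $w_1$ with $gw_1\in\Sigma(CL)$ for all $g$ of word length at most $L$ in $G$. The same statement for the opposite group gives $w_2$ with $w_2h\in\Sigma(CL)$, and we take $w=w_1w_2$ after multiplying $L$ by a constant.

Suppose first that $G$ is nilpotent of class $m$. We use the semigroup identity of Mal'cev and of Neumann and Taylor [22]. Given $u,v$, put

$$u_0=u,\quad v_0=v,\quad u_{k+1}=u_kv_k,\quad v_{k+1}=v_ku_k.$$

By induction $u_k\equiv v_k$ modulo $G_{k+1}$, so $u_m=v_m$. For $u,v\in\Sigma(L)$ this gives $uu'=vv'$, that is, $v^{-1}u=v'u'^{-1}$, with $u',v'\in\Sigma(2^mL)$. Consequently, a product of boundedly many elements of $\Sigma(L)$ and their inverses has the form $uv^{-1}$ with $u,v\in\Sigma(CL)$.

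Apply this to the commutators $c$ of weight $m$ in Lemma 3(a). For each $i\ge0$ we obtain

$$c^{2^{im}}=u_{c,i}v_{c,i}^{-1},\qquad u_{c,i},v_{c,i}\in\Sigma(C2^i).$$

Put $w_{c,i}=(u_{c,i}v_{c,i})^{2^m}$. Since $c$ is central, replacing some factors $v_{c,i}$ by $u_{c,i}$, or conversely, shows that $c^{e2^{im}}w_{c,i}\in\Sigma(C2^i)$ for all integers $|e|\le2^m$.

We now argue by induction on $m$, starting from the trivial group. The statement for $G/G_m$ provides $w'\in\Sigma(CL)$ such that each $gw'$ equals $uz$, with $u\in\Sigma(CL)$ and $z\in G_m$. The word length of $z$ is $O(L)$, so $z=\prod_cc^{h_c}$ with $|h_c|<2^{i_0m}$, for a fixed $i_0$ with $2^{i_0}\le CL$. Let $w''=\prod_c\prod_{i<i_0}w_{c,i}$. Expanding each $|h_c|$ in base $2^m$ gives $zw''\in\Sigma(CL)$. Thus $w_1=w'w''$ works.

In general, let $n=[G:G_0]$. For $u,v\in\Sigma$, the identity above applied to $u^n,v^n\in G_0$ gives $u\Sigma\cap v\Sigma\ne\emptyset$. Hence $G=\Sigma\Sigma^{-1}$. An element $uv^{-1}$ of $G_0$ equals $(uv^{n-1})(v^n)^{-1}$, so $G_0$ is generated as a group by a finite subset of $\Sigma\cap G_0$. Every coset of $G_0$ meets $\Sigma$, because a submonoid of a finite group is a subgroup. Thus $g=fg_0$, where $f$ lies in a fixed finite subset of $\Sigma$ and $g_0$ has word length $O(L)$ in $G_0$. The nilpotent case, applied to $G_0$, finishes the proof. □

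Lemma 5(b) controls conjugation of arbitrary elements only by elements of $\mathcal N^\Phi$. We therefore need to travel through $\Sigma$ while staying near that subgroup.

**Lemma 7.** *For every $L\ge1$ there are $v_0=1,v_1,v_2,\ldots\in G$ such that, for all $k\ge0$,*

$$v_{k+1}v_k^{-1}g\in\Sigma(CL)\qquad(g\in G,\ |g|\le L),\tag{10}$$

*and, for every $R\ge1$ and the corresponding $\ell$,*

$$\ell(v_k^{-1}zv_k)\le e^{CkL/R}(\ell(z)+C)\qquad(z\in G).\tag{11}$$

*Proof.* Call $\gamma\in\mathcal G$ *$n$-interior* if $\Sigma(n)$ contains every $g\in G$ such that $\pi(g)=\alpha\gamma\beta$ for some $\alpha,\beta\in\mathcal G$ with $|\alpha|,|\beta|\le L+1$.

We first find a $CL$-interior element. Take $w$ from Lemma 6 with $\lambda L$ in place of $L$, where $\lambda$ is a large constant, and put $\gamma=\pi(w)$. Given $g,\alpha,\beta$ as above, use (5) to write $\alpha=\pi(g_1)b$ with $b\in\mathcal K\cap\mathcal N$. Then $g=g_1wg_2$, where $|g_1|\le L+2$ and $\pi(g_2)=\gamma^{-1}b\gamma\beta$.

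Since $|\gamma|\le C\lambda L$, parts (a) and (b) of Lemma 5 with $R=\lambda L$ give $\ell(\gamma^{-1}b\gamma)\le C$. Part (c) then gives $|\gamma^{-1}b\gamma|\le C(\lambda L)^{1-1/s}$. These constants do not depend on $\lambda$. For large $\lambda$ we get $|g_1|,|g_2|\le\lambda L$, so $g\in\Sigma(C\lambda L)$, as required.

By (5), multiplication on either side by $\Phi$ preserves the $n$-interior elements. So we may assume $\gamma\in\mathcal N$, and every $\phi(\gamma)$ is also $CL$-interior.

If $\gamma$ is $n$-interior and $\gamma'$ is $n'$-interior, then $\gamma\gamma'$ is $(n+n')$-interior. Indeed, if $\pi(g)=\alpha\gamma\gamma'\beta$, choose $g'\in G$ and $b\in\mathcal K$ with $\pi(g')=b\gamma'\beta$. Then $g'\in\Sigma(n')$ and $gg'^{-1}\in\Sigma(n)$.

Now replace $\gamma$ by $\prod_{\phi\in\Phi}\phi(\gamma)$, in any order. If $\gamma$ was $\Phi$-invariant modulo $\mathcal N_k$, the factors commute modulo $\mathcal N_{k+1}$, so their product is $\Phi$-invariant modulo $\mathcal N_{k+1}$. After $s$ repetitions we have a $CL$-interior element $\gamma\in\mathcal N^\Phi$ with $|\gamma|\le CL$.

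Choose $v_k$ with $\pi(v_k)=b_k\gamma^k$, $b_k\in\mathcal K$, and $v_0=1$. Then $\pi(v_{k+1}v_k^{-1}g)=b_{k+1}\gamma b_k^{-1}\pi(g)$, which proves (10). Parts (a) and (b) of Lemma 5 give (11). □

The last lemma says that averaging turns an additive error $\delta$ into an increase of order $\delta/r$ in a Lipschitz constant. The leading coefficient must be close to $1$, because the lemma will be used about $\log N$ times.

**Lemma 8.** *After increasing $r_*$, there is $C_1\ge1$ with the following property. Let $r$ and $P$ be as in Lemma 5(d), let $\eta,\delta\ge0$, and let $\xi:B(5r)\to X$ satisfy $d(\xi(t),\xi(t'))\le\eta\,\ell(t^{-1}t')+\delta$ for all $t,t'$. Then, for $z\in B(r)$,*

$$d(\operatorname{bar}\xi|_{zP},\operatorname{bar}\xi|_P)\le e^{Cr/R}\left(\eta+C_1\delta/r\right)(\ell(z)+C).\tag{12}$$

*Proof.* Write $z=z_0f$, with $z_0\in G_0$ and $f$ in a fixed finite set. We may assume $\ell(f)\le r_*$, so that $P$, $zP$, and $z_0P$ lie in $B(5r)$.

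By Lemma 5(d), $\#(zP\setminus z_0P)\le C\#P/r$. Match the common elements of $zP$ and $z_0P$ with themselves and the others arbitrarily. By Lemma 1(a), the two barycenters are within $C(10\eta r+\delta)/r$ of each other.

For $t\in P\setminus z_0P$, let $n(t)\ge1$ be least with $z_0^{n(t)}t\notin P$. It exists because $P$ is finite and $z_0^{-1}t\notin P$. The strings $\{z_0^it:0\le i<n(t)\}$ are disjoint subsets of $P$, so $\sum_tn(t)\le\#P$. Moreover, $t\mapsto z_0^{n(t)}t$ is a bijection from $P\setminus z_0P$ onto $z_0P\setminus P$. By subadditivity and Lemma 5(b),

$$d\big(\xi(t),\xi(z_0^{n(t)}t)\big)\le n(t)\,\eta\,e^{Cr/R}\ell(z_0)+\delta.$$

Summing, and using Lemmas 1(a) and 5(d), we find that the barycenters over $P$ and $z_0P$ are within $(e^{Cr/R}\eta+C\delta/r)\ell(z_0)$. Since $\ell(z_0)\le\ell(z)+C$, the two estimates give (12). □

We can now state the scheme.

*Algorithm 9.* Fix a large constant $Q\ge\max(2,r_*)$, depending only on $(\Sigma,\mathcal A)$, and an integer $J\ge1$. Put $R=Q^{J+1}$ and take $\ell$ from Lemma 5. For $0\le j\le J$, put

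$$r_j=RQ^{-j},\qquad M_j=\lceil Q^{j/(4s)}\rceil,\qquad L_j=C_2RQ^{-j/s},\tag{13}$$

where $C_2\ge1$ is chosen by Lemma 5(c) so that $|t|\le L_j$ on $B(5r_j)$. Let $P_j$ be the set of Lemma 5(d) for $r_j$. Let $w_j$ be the element $v_1$ of Lemma 7 for $L=L_j$. By (10), for some $C_3\ge1$,

$$w_jt\in\Sigma(C_3L_j)\qquad(t\in B(5r_j)).\tag{14}$$

Let $(v_{j,k})_{k\ge0}$ be the sequence of Lemma 7 for $L=C_3L_j$. Starting from $x_0=x$, do the following for $j=0,\dots,J-1$.

1. Draw $k\in\{1,\dots,M_j\}$ and $t_1,\dots,t_{M_j}\in P_j$, uniformly and independently.
2. Let $x_{j+1}$ be the running mean of the points $(v_{j,k}t_i)x_j$, $1\le i\le M_j$.

Return $w_Jx_J$.

The algorithm is well defined, since (10) gives $v_{j,k}t_i\in\Sigma(CkL_j)$. Its number of evaluations is at most

$$C\sum_{j=0}^JM_j^2L_j\le CR\sum_{j\ge0}Q^{-j/(2s)}\le C_4R,$$

where we take $C_4\ge C_2C_3$. Let $\mathcal R_Nx$ be the output for the largest $J\ge1$ with $C_4Q^{J+1}\le N$. If there is no such $J$, put $\mathcal R_Nx=x$. The words used do not depend on $X$, the action, or $x$, and we do not count the work of finding them.

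**Theorem 10.** *Let a finitely generated cancellative monoid of polynomial growth act nonexpansively on an admissible space $X$. For every outcome of the random choices, $\mathcal R_N$ uses at most $N$ evaluations, is nonexpansive, and fixes each point of $F$. Moreover,*

$$\mathbb E\operatorname{res}(\mathcal R_Nx)\le C\,\frac{\omega_N(x)}N\qquad(x\in X,\ N\ge1).\tag{15}$$

*If $F\ne\emptyset$, the right side is at most $2C\operatorname{dist}(x,F)/N$. The constant depends only on $(\Sigma,\mathcal A)$ and, in the Banach case, on the Banach space.*

*Proof.* The first assertion follows from the construction and the convexity of the distance. If no $J$ is available, then $N$ is bounded and (15) follows from $\operatorname{res}(x)\le\omega_N(x)$. Otherwise $C_4R\le N<QC_4R$.

We construct nonnegative numbers $\eta_j,\delta_j$, determined by the random choices made before step $j$, such that

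$$d\big((w_jt)x_j,(w_jt')x_j\big)\le\eta_j\,\ell(t^{-1}t')+\delta_j\qquad(t,t'\in B(5r_j)).\tag{16}$$

By (14), we can take $\eta_0=0$ and $\delta_0=2\omega_N(x)$. Put

$$\lambda_j=\eta_j+C_1\delta_j/r_j,\qquad\epsilon_j=Q^{-j/(2s)}.$$

Assume (16) for some $j<J$, and write $v_k=v_{j,k}$ and $P=P_j$. For $g\in\Sigma w_j$ define $\xi_g(t)=(gt)x_j$ on $B(5r_j)$. By nonexpansiveness, $\xi_g$ satisfies the same estimate as in (16). Thus $\xi_g|_P$ has diameter at most $4\lambda_jr_j$. Let $\beta(g)$ be its barycenter.

We first compare the orbit of $x_{j+1}$ with these barycenters. By (10) and (14), $v_k\in\Sigma w_j$ for all $k\ge1$. Let $U_k$ be the action of $v_{k+1}v_k^{-1}\in\Sigma$, so that $\xi_{v_{k+1}}=U_k\xi_{v_k}$. Every $u\in w_{j+1}B(5r_{j+1})$ lies in $\Sigma(C_3L_j)$. Hence $v_{k+1}v_k^{-1}u^{-1}\in\Sigma$ by (10), and $u$ acts as a right factor of $U_k$.

Let $e_k$ be the errors (6) for the families $\xi_{v_k}|_P$. For the index $k$ drawn by the algorithm, and for all such $u$ simultaneously,

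$$d(ux_{j+1},\beta(uv_k))\le e:=d(x_{j+1},\beta(v_k))+e_k.\tag{17}$$

Lemmas 1(b) and 4 give

$$\mathbb E[e\mid\text{earlier choices}]\le8\kappa(M_j)\lambda_jr_j.\tag{18}$$

Next let $u=w_{j+1}t$ and $u'=w_{j+1}t'$, with $t,t'\in B(5r_{j+1})$. Then $u'v_k=uv_kz$, where $z=v_k^{-1}t^{-1}t'v_k$. By (11) and (13),

$$\ell(z)\le e^{C\epsilon_j}\big(\ell(t^{-1}t')+C\big)\le Cr_{j+1}.\tag{19}$$

These constants do not depend on $Q$. Taking $Q$ large therefore ensures $\ell(z)\le r_j$. Since $\beta(u'v_k)$ is the barycenter of $\xi_{uv_k}|_{zP}$, Lemma 8 applies. Together with (17), (19), and $r_j/R\le\epsilon_j$, it yields

$$d(ux_{j+1},u'x_{j+1})\le e^{C\epsilon_j}\lambda_j\,\ell(t^{-1}t')+C\lambda_j+2e.$$

This is (16) for $j+1$, with $\eta_{j+1}=e^{C\epsilon_j}\lambda_j$ and $\delta_{j+1}=C\lambda_j+2e$. By (18),

$$\mathbb E\lambda_{j+1}\le\left(e^{C\epsilon_j}+\frac C{r_{j+1}}+CQ\kappa(M_j)\right)\mathbb E\lambda_j.\tag{20}$$

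The sums over $j<J$ of $\epsilon_j$, $1/r_{j+1}$, and $\kappa(M_j)\le Ce^{-c\sqrt j}$ are bounded independently of $J$. Hence $\mathbb E\lambda_J\le C\lambda_0\le C\omega_N(x)/N$.

Finally, let $a\in\mathcal A$ and $t=w_J^{-1}aw_J$. By (11), $\ell(t)$ is bounded by a constant independent of $Q$, so we may assume $\ell(t)\le Q=r_J$. Since $a(w_Jx_J)=(w_Jt)x_J$, inequality (16) gives

$$\operatorname{res}(w_Jx_J)\le Q\eta_J+\delta_J\le Q\lambda_J.$$

Taking expectations proves (15). □

Theorem 10 does not require a common fixed point. For one mapping, minimal displacement equals the escape rate of the orbits [23, 24]. We obtain a counterpart for monoids.

**Corollary 11.** *Under the assumptions of Theorem 10, the limit $\tau=\lim_N\omega_N(x)/N$ exists, does not depend on $x$, and satisfies $\tau\le\inf_{y\in X}\operatorname{res}(y)\le C\tau$. In particular, approximate common fixed points exist exactly when orbits grow sublinearly.*

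*Proof.* The sequence $\omega_N(x)$ is subadditive, $|\omega_N(x)-\omega_N(y)|\le2d(x,y)$, and $\omega_N(y)\le N\operatorname{res}(y)$. The remaining inequality follows from (15). □

We turn to lower bounds, and now let $\Sigma$ be any finitely generated monoid. A *method* on $\mathbb R^n$ makes at most $N$ evaluations at arbitrary points and then returns an arbitrary point. Its choices are measurable functions of the previous answers and a random seed. Define

$$\varepsilon_N(\Sigma)=\sup_n\ \inf_{\text{methods}}\ \sup_{\text{actions}}\ \mathbb E\operatorname{res}(\text{output}),\tag{21}$$

where the last supremum is over nonexpansive actions on Euclidean $\mathbb R^n$ with a common fixed point in the closed unit ball.

The next lemma is a version of the known reduction of adaptive methods to Krylov spaces by a random rotation; compare [25].

**Lemma 12.** *Let $\Sigma$ act on a finite-dimensional Euclidean space $E$ by linear operators of norm at most $1$, and let $0\ne v\in E$. If $\operatorname{res}(y)\ge\epsilon\|v\|$ for every $y$ in the affine hull of $\Sigma(N)v$, then $\varepsilon_N(\Sigma)\ge\epsilon/2$. The same holds if $E=\ell^2(\Gamma)$ for a residually finite group $\Gamma$, the action is by left translation through a homomorphism $\Sigma\to\Gamma$, and $v$ has finite support.*

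*Proof.* The second case reduces to the first by passing to a finite quotient of $\Gamma$ that is injective on the union of the supports of $\Sigma(N+1)v$.

Assume $\|v\|=1$. Put $m=2(N+1)\dim E$ and $p=e_1\otimes v\in\mathbb R^m\otimes E$, and define

$$T_gx=(I\otimes g)(x+p)-p.$$

Give the method the action $O^{-1}T_gO$, where $O$ is a uniformly random orthogonal transformation. It fixes the unit vector $-O^{-1}p$.

Reveal $O$ only on the span $Z$ of the points presented or received by the method so far. Conditionally on this information, $O$ is uniform among the orthogonal extensions of $O|_Z$. When the method presents a query or output $x\notin Z$, the image of its normalized component in $Z^\perp$ is uniform on the unit sphere of $(OZ)^\perp$. We generate that image by projecting and normalizing a fresh standard Gaussian vector. Thus $OZ$ is enlarged only by adjoining one of $N+1$ independent Gaussian vectors or an answer $T_aOx$.

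Let $W\subset\mathbb R^m$ be the smallest subspace such that $W\otimes E$ contains these Gaussian vectors. By induction, after $k$ evaluations,

$$OZ\subset e_1\otimes\operatorname{span}\{gv-v:g\in\Sigma(k)\}+W\otimes E.$$

So the output $x$ satisfies $Ox+p\in e_1\otimes y+W\otimes E$ for some $y$ in the affine hull of $\Sigma(N)v$. Projection onto $W^\perp\otimes E$ commutes with every $I\otimes g$, and hence $\operatorname{res}(x)\ge\epsilon\|P_{W^\perp}e_1\|$. The law of $W$ is rotation invariant and $\dim W\le m/2$. Therefore

$$\mathbb E\|P_{W^\perp}e_1\|\ge\mathbb E\|P_{W^\perp}e_1\|^2\ge1/2,$$

and some fixed $O$ gives the required bound. □

For a group $K$ with a given automorphism, $K\rtimes\mathbb N$ denotes the submonoid of $K\rtimes\mathbb Z$ with nonnegative second coordinate.

**Theorem 13.** *Let $\Sigma$ be finitely generated and $N\ge2$. The following bounds hold with positive constants depending only on $(\Sigma,\mathcal A)$.*

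*(a) Always $\varepsilon_N(\Sigma)\le CN^{-1/2}$.*

*(b) If $\Sigma$ is infinite, cancellative, and of polynomial growth, then $c/N\le\varepsilon_N(\Sigma)\le C/N$.*

*(c) If $\Sigma$ is free on $a,b$, or is the noncancellative monoid $\langle a,b\mid a^2=ab,\ ba=b^2\rangle$ of linear growth, then $\varepsilon_N(\Sigma)\ge cN^{-1/2}$.*

*(d) If $\Sigma\subset K\rtimes\mathbb N$, where $K$ is a finitely generated nilpotent group, and $\Sigma$ does not have polynomial growth, then $\varepsilon_N(\Sigma)\ge c(N\log N)^{-1/2}$.*

*Proof.* (a) This is the usual relaxation argument. Starting at $0$, evaluate all generators and move halfway to the farthest image. The squared distance to a common fixed point drops by at least a quarter of the squared residual. Among the first $n=\lfloor N/\#\mathcal A\rfloor$ points, one therefore has residual at most $2/\sqrt n$. If $n=0$, return $0$.

(b) The upper bound is Theorem 10. For the lower bound, let $v\in\ell^2(G)$ be the indicator of the word ball $W(2N)$. Every affine combination $y$ of $\Sigma(N)v$ equals $1$ on $W(N)$ and vanishes outside $W(3N)$. If $h$ has word length $6N+1$, then $hy$ and $y$ have disjoint supports. As the action is isometric,

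$$(6N+1)\operatorname{res}(y)\ge\|hy-y\|\ge(2\,\#W(N))^{1/2}\ge c\|v\|.$$

Apply Lemmas 3(c) and 12.

(c) Let $U$ be the truncated forward shift on $\mathbb R^{2N}$, with basis $e_0,\dots,e_{2N-1}$. Put $\sigma=(N+1)^{-1/2}$ and $\rho=(1-\sigma^2)^{1/2}$. The operators

$$a(u,u')=(\rho Uu,\sigma u),\qquad b(u,u')=(\rho Uu,-\sigma u)$$

have norm at most $1$ and satisfy both relations. Take $v=(u_0,0)$, where $u_0=\sum_k\rho^ke_k$. If $(u,u')$ is an affine combination of $\Sigma(N)v$, then $u$ agrees with $u_0$ in the coordinates $k\ge N$. Hence

$$\|u\|^2\ge\frac{\rho^{2N}}{1+\rho^{2N}}\|v\|^2\ge\tfrac14\|v\|^2.$$

Its two images differ by $2\sigma\|u\|$, so its residual is at least $\sigma\|v\|/2$. Apply Lemma 12.

(d) We begin with $\Sigma_\Theta=\mathbb Z^m\rtimes_\Theta\mathbb N$, where $\Theta\in GL_m(\mathbb Z)$ has an eigenvalue $\theta$ with $|\theta|<1$. Its generators are $\pm e_1,\dots,\pm e_m$ and an element $a$ with $ana^{-1}=\Theta n$. Put $\Gamma=\mathbb Z^m\rtimes_\Theta\mathbb Z$. For $y\in\ell^2(\Gamma)$ write $y_k(n)=y(a^{-k}n)$. Then

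$$(ay)_k=y_{k+1},\qquad(by)_k(n)=y_k(n-\Theta^kb)\quad(b\in\mathbb Z^m).\tag{22}$$

Choose a nonzero real-linear $\chi:\mathbb R^m\to\mathbb C$ with $\chi\Theta=\theta\chi$ and $|\chi(e_i)|\le1$. Let $p\ge1$ be least with $N|\theta|^p\le1$, so that $p\le C\log N$. Put

$$\mathcal D=\{n\in\mathbb R^m:|\chi(n)|\le1,\ \|n\|\le\Lambda\},\qquad D=\mathbb Z^m\cap\mathcal D,\qquad D'=\mathbb Z^m\cap2\mathcal D.$$

For large $\Lambda$, the set $D$ contains every sum of at most $N$ vectors $\pm\Theta^ke_i$ with $p\le k\le p+N$. Moreover, $\#D'\le5^m\#D$. Indeed, in the norm with unit ball $\mathcal D$, a maximal subset of $D'$ with mutual distances greater than $1$ has at most $5^m$ points, by comparison of volumes.

Let $v_k$ be the indicator of $D$ for $p\le k\le p+N$, and zero otherwise. By (22), for each $g\in\Sigma_\Theta(N)$ the function $(gv)_p$ is the indicator of a translate of $D$ contained in $D'$. So, for any affine combination $y$ of these vectors $gv$, the function $y_p$ is supported in $D'$ and has sum $\#D$. Consequently,

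$$\|y_p\|^2\ge5^{-m}\#D=\frac{5^{-m}\|v\|^2}{N+1}.\tag{23}$$

By (22) and the Cauchy–Schwarz inequality, $\|y_p-y_0\|\le\sqrt p\,\operatorname{res}(y)$. Fix $b\in\mathbb Z^m$ with $|\chi(b)|>4$. Then $D'+b$ and $D'$ are disjoint, and therefore

$$\sqrt2\,\|y_p\|=\|y_p(\cdot-b)-y_p\|\le2\|y_p-y_0\|+\|by-y\|\le(2\sqrt p+C)\operatorname{res}(y).$$

With (23), this gives

$$\operatorname{res}(y)\ge c(N\log N)^{-1/2}\|v\|.\tag{24}$$

Now let $\Sigma$ be as in (d). The group $G$ that it generates is not virtually nilpotent. In particular $G\not\subset K$, so $G=K'\rtimes\mathbb Z$ and $\Sigma\subset K'\rtimes\mathbb N$, where $K'=G\cap K$ is finitely generated and nilpotent. Let $\Theta$ be the induced automorphism of the torsion-free abelianization $\mathbb Z^m$ of $K'$.

Suppose that all eigenvalues of $\Theta$ have modulus $1$. By Kronecker's theorem they are roots of unity. A power of the automorphism then acts unipotently on the abelianization of $K'$, and hence on all its lower central quotients. This makes $G$ virtually nilpotent, a contradiction. As $|\det\Theta|=1$, some eigenvalue has modulus less than $1$.

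The surjection $G\to\Gamma$ maps $\Sigma(N)$ into $\Sigma_\Theta(CN)$. For an isometric action of $\Gamma$, the residuals for any two finite generating sets are comparable. Thus (24), with $CN$ in place of $N$, and Lemma 12 prove (d). □

The monoid $\Sigma_\Theta$ is cancellative and both left and right amenable. Indeed, $\Gamma$ is solvable, and multiplication on either side by a high power of $a$ moves any Følner set into $\Sigma_\Theta$. Thus $\Theta=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ gives a monoid covered by the nonlinear ergodic theorems [4, 5] whose optimal exponent is only $1/2$.

We do not classify all monoids, and polynomial growth is not necessary for each individual one. For instance, a group acts on Euclidean space by affine isometries, and accelerated gradient descent on $\sum_a\|x-ax\|^2$ gives the rate $1/N$. In two large classes of groups, however, it is necessary if all submonoids are considered.

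**Corollary 14.** *Let $\Gamma$ be a finitely generated group that is linear over a field or elementary amenable. If $\Gamma$ is virtually nilpotent, every finitely generated submonoid has $\varepsilon_N=O(1/N)$. Otherwise some submonoid with two generators has $\varepsilon_N\asymp N^{-1/2}$.*

*Proof.* The first case is Theorem 10. In the second case $\Gamma$ contains a free monoid on two generators, by the theorems of Tits [26], Rosenblatt [27], and Chou [28]. Apply Theorem 13(a) and (c). □

Finally, we return to (2). Inserting $\mathcal R_N$ into Yamada's hybrid steepest descent method [29] gives an explicit double net.

**Corollary 15.** *In Theorem 10, let $X$ be a closed convex subset of $H$. Let $\Psi_1,\Psi_2:X\to H$ be Lipschitz, with $\Psi_1$ monotone and $\Psi_2$ strongly monotone, and assume $\Omega\ne\emptyset$. For $t\in(0,1)$ put $\Psi=(1-t)\Psi_1+t\Psi_2$, and let $x_t$ be the unique point of $\operatorname{VI}(F,\Psi)$. From $z_1\in X$, with independent random choices at each step, define*

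$$y_n=\mathcal R_{2^n}z_n,\qquad z_{n+1}=P_X(y_n-n^{-1}\Psi y_n).\tag{25}$$

*For each fixed $t$, almost surely $y_n\to x_t$ in norm. The point $y_n$ costs fewer than $2^{n+1}$ evaluations in total, and $\mathbb E\operatorname{res}(y_n)=o(2^{-n})$. As $t\to0+$, the points $x_t$ converge in norm to the solution $x^*$ of (2).*

*Proof.* Let $\mu>0$ be a modulus of strong monotonicity of $\Psi$. For large $n$, the mapping $I-\Psi/n$ has Lipschitz constant at most $1-\mu/(2n)$. Since $\|y_n-x_t\|\le\|z_n-x_t\|$, both sequences are bounded by a deterministic constant.

By (15), $\sum_n\mathbb E\operatorname{res}(y_n)<\infty$, so $\operatorname{res}(y_n)\to0$ almost surely. By demiclosedness, all weak cluster points of $(y_n)$ then lie in $F$, and $\limsup_n\langle\Psi x_t,x_t-y_n\rangle\le0$. For large $n$,

$$\|z_{n+1}-x_t\|^2\le\left(1-\frac{2\mu}n\right)\|z_n-x_t\|^2+\frac2n\langle\Psi x_t,x_t-y_n\rangle+O(n^{-2}).$$

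As $\sum1/n=\infty$, this gives $z_n\to x_t$ and hence $y_n\to x_t$. Dominated convergence yields $\mathbb E\operatorname{dist}(z_n,F)\to0$, and (15) gives the stated rate.

The last assertion is the usual regularization argument, as in [1]. Monotonicity gives $\langle\Psi_1x_t,x^*-x_t\rangle\le0$, so $\langle\Psi_2x_t,x^*-x_t\rangle\ge0$. If $\mu_2$ is a modulus for $\Psi_2$, then

$$\mu_2\|x_t-x^*\|^2\le\langle\Psi_2x^*,x^*-x_t\rangle.\tag{26}$$

Thus $(x_t)$ is bounded. Letting $t\to0$ in $\langle\Psi p,p-x_t\rangle\ge0$, $p\in F$, and using Minty's lemma shows that its weak cluster points lie in $\Omega$. The right side of (26) therefore has nonpositive upper limit. □

Corollary 15 includes the continuous one-parameter constraints of [1]. By Suzuki's theorem [30], their common fixed points are those of the action of $\mathbb N^2$ generated by $T(1)$ and $T(\sqrt2)$.
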